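# OPTIMAL CONVERGENCE RATES OF DETERMINISTIC BLACK-BOX METHODS FOR UNIFORMLY CONVEX MULTIPLE INTEGRALS WITH ROUGH COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tapia's quadratically convergent Newton method for the Euler–Poisson equation requires a finite-dimensional space of multipliers, and so applies to single integrals. We prove that this restriction cannot be removed by any deterministic method which learns the integrand by evaluating it along fields. For uniformly convex multiple integrals of the highest derivatives, measurable in the space variable, the optimal energy error after $n$ evaluations is $e^{-\Theta(n)}$. It is $e^{-\Theta(n\log n)}$ if a bound on the highest derivatives of the minimizer is known. For methods whose fields are continuous almost everywhere, order greater than one is impossible even for continuous integrands and minimizers with continuous highest derivatives.

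*AMS subject classifications.* 49M15, 65J15, 65Y20, 35J62.

*Key words and phrases.* Newton method, Euler–Poisson equation, two-norm discrepancy, oracle complexity.

## 1. Introduction.

Tapia [18], [19] considers an operator whose value is required to lie in a finite-dimensional space $M$, subject to finitely many constraints. By rewriting this problem as a new equation at each iterate, he obtains a quadratically convergent Newton method. His motivating example is the Euler–Poisson equation of a single integral, where the unknown is the highest derivative and $M$ consists of polynomials. For a multiple integral the same reduction produces an infinite-dimensional $M$. In this paper we determine how fast a method can then converge, however the equation is rewritten.

Let $\Omega$ be a bounded $C^\infty$ domain in $R^d$ or a cubical flat torus. Consider $D=A(\partial)$, where $A(\nu)$ is a real $N\times N_0$ matrix of homogeneous polynomials of degree $m\ge1$ which is injective for real $\nu\neq0$. Our problem is

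$$(1.1)\qquad \text{minimize }\int_\Omega f(x,Du)\,dx,\qquad u\in H^m_0(\Omega;R^{N_0}).$$

On the torus $H_0^m$ means $H^m$. By Plancherel's theorem and Poincaré's inequality, $V=DH_0^m$ is closed in $L^2(\Omega;R^N)$. Put $M=V^\perp$. In terms of $z=Du$ the Euler equation takes Tapia's form

$$(1.2)\qquad f_\xi(\cdot,z)\in M;\quad\text{subject to } z\perp M .$$

DEFINITION 1.1. For $K\ge2$, the class $\mathcal F(K)$ consists of the integrands $f(x,\xi)$, measurable in $x$ and $C^3$ in $\xi$, such that

$$K^{-1}I\le f_{\xi\xi}\le KI,\qquad |f_{\xi\xi\xi}|\le K,\qquad |f(x,0)|+|f_\xi(x,0)|\le K .$$

We call such integrands *regular*. For them (1.2) has a unique solution $z_f$. The subclass on which $\|z_f\|_\infty\le K$ is denoted by $\mathcal F_b(K)$.

Our lower bounds use the condition

$$(\mathrm R)\qquad \text{the range of }A(\nu)\text{ is not the same for all }\nu\ne0 .$$

It holds for $\nabla^m$ and for the symmetric gradient whenever $d\ge2$. We count the evaluations of $f$ along a field which a deterministic method needs, in the worst case, to find $z_f$ to within $\varepsilon$ in $L^2$. A Newton step costs one evaluation. The counts are as follows.

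| Hypothesis | Class | Evaluations |
|---|---|---|
| $\dim M<\infty$, $M\subset L^\infty$ | $\mathcal F(K)$ | $O(\log\log(1/\varepsilon))$ |
| (R) | $\mathcal F_b(K)$ | $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ |
| (R) | $\mathcal F(K)$ | $\Theta(\log(1/\varepsilon))$ |

The first line is essentially Tapia's result, and the upper bound in the last is Zarantonello's [20]. The two lower bounds are our main results. In §8 we deduce that, for the Euler–Poisson equation with regular integrands, superlinear convergence is attainable if and only if $\dim M<\infty$.

The difficulty behind these results is known as the two-norm discrepancy. The second variation is coercive in $L^2$, but depends continuously on $z$ only in a stronger norm such as $L^\infty$. In one variable it is overcome by working in $L^\infty$; see [8] for recent results. In several variables, Schauder theory overcomes it when $f$ and $z_f$ are sufficiently smooth in $x$. For general strongly monotone problems, linear convergence is known for the fixed-point and damped Newton iterations [6], [10], whereas the radius of quadratic convergence reported in [6] depends on the mesh. The mesh-independent quadratic estimates in [1] and [4] assume a Lipschitz derivative in function space. We show that for rough coefficients the obstruction belongs to the problem and not to a particular iteration.

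We use the resisting oracle of Nemirovsky and Yudin [14]. The closest lower bounds are those of [2] and [3] for second-order methods, and those of [11] for single instances in Hilbert space. They concern general functions, for which information can be hidden in unknown directions of a space of high dimension. Here $V$ is fixed and known, and the nonlinearity acts pointwise on $R^N$ with bounded third derivative. In Tapia's case this structure already gives quadratic convergence, so a different mechanism is needed. We make the solution follow an orbit of an expanding or chaotic plane map as $x$ tends to a point, so that it can be discovered only a few scales at a time.

Several ingredients have antecedents. Our cells resemble the coated inclusions of [9]. Unbounded gradients for rough coefficients go back to [13], and a dynamical system in $\log|x|$ is used for linear equations in [12]. The chaotic map is a horseshoe [16]. We also use a duality argument from [5] and a weighting argument from [7].

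## 2. Methods for problem (1.2) and their rates.

We allow a method considerably more information than Newton's method uses.

DEFINITION 2.1. A *probe* is a rule $\lambda$ which assigns a closed segment $\lambda(x,\phi)\subset R^N$, possibly a point, to each $x\in\Omega$ and each section $\phi=f(x,\cdot)$ of a regular integrand. We require that

(i) $\lambda(x,\tilde\phi)=\lambda(x,\phi)$ whenever $\tilde\phi=\phi$ near $\lambda(x,\phi)$;

(ii) $x\mapsto\lambda(x,f(x,\cdot))$ is measurable for every regular $f$.

The *result* of the probe consists, for every $x$, of this segment and the germ of $f(x,\cdot)$ along it.

DEFINITION 2.2. A *method* is a sequence of maps which, from the results of the first $n\ge0$ probes, produce an output $z_n\in L^2$ and the next probe $\lambda_{n+1}$. It is *a.e. continuous* if, whenever $f$ is $C^\infty$ except over one point of $\Omega$, each map $x\mapsto\lambda_n(x,f(x,\cdot))$ is continuous at almost every $x$ in the Hausdorff metric.

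The computations between probes are unrestricted. A method designed for a subclass of integrands may be extended arbitrarily to the others.

One probe supplies all existing $\xi$-derivatives of $f$ along a field. It therefore suffices for a step of Tapia's method, with any normalization built from these data. One probe also suffices for an exact line search on a bounded interval, or for the pointwise solution of $f_\xi(x,\xi)+c\xi=w(x)$ with $c\ge0$, as in dual and splitting methods. Newton's method from a smooth starting point is a.e. continuous, by interior regularity. So are methods which evaluate $f$ along finite element fields, on any sequence of meshes.

Fix an integer $s\ge3$. We call $g(x,\xi)$ *$\delta$-small* if it is measurable in $x$, $C^\infty$ in $\xi$, and

$$|g(x,0)|\le\delta,\qquad |g_\xi(x,0)|\le\delta,\qquad |\partial_\xi^ig|\le\delta\quad(2\le i\le s).$$

If $\delta\le\frac12$, then $\frac12|\xi|^2+g\in\mathcal F(2)$. In the following statements $C,c>0$ depend only on $D,\Omega,K,s,\delta$.

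PROPOSITION 2.3. *If $\dim M<\infty$ and $M\subset L^\infty$, then some method satisfies $\|z_n-z_f\|_\infty\le C\exp(-c2^n)$ on $\mathcal F(K)$.*

THEOREM 2.4. *Some method satisfies $\|z_n-z_f\|_2\le Ce^{-cn}$ on $\mathcal F(K)$. Conversely, assume* (R) *and let $0<\delta\le\frac12$. For every method there is a $\delta$-small $g$ such that, with $f=\frac12|\xi|^2+g$,*

$$\|z_n-z_f\|_2\ge e^{-Cn}\qquad\text{for all }n\ge1 .$$

THEOREM 2.5. *Some method satisfies $\|z_n-z_f\|_2\le Ce^{-cn\log n}$, $n\ge1$, on $\mathcal F_b(K)$. Conversely, assume* (R) *and let $0<\delta\le\frac12$. For every method there is a $\delta$-small $g$ such that, with $f=\frac12|\xi|^2+g$,*

$$\|z_f\|_\infty\le\delta\qquad\text{and}\qquad\|z_n-z_f\|_2\ge e^{-Cn\log n}\quad\text{for all }n\ge2 .$$

Thus no method can guarantee an order greater than one, even when the starting point $0$ is as close to the solution as we please in the uniform norm. The upper bound counts probes only; the method attaining it solves auxiliary nonlinear problems. Our last theorem concerns spaces of continuous functions, which are the setting of [18, §6].

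THEOREM 2.6. *Assume* (R), *and let $0<\delta\le\frac12$ and $\gamma_n\to\infty$. For every a.e. continuous method there is a $\delta$-small $g$ such that $f=\frac12|\xi|^2+g$ has the following properties.*

(i) *$f$ is $C^\infty$ except over one point, and $\partial_\xi^if$ is continuous on $\overline\Omega\times R^N$ for $0\le i\le s$.*

(ii) *$z_f$ is continuous on $\overline\Omega$ and $\|z_f\|_\infty\le\delta$.*

(iii) *$\|z_n-z_f\|_2\ge\exp(-\gamma_nn\log n)$ for all large $n$.*

## 3. The upper bounds.

Write $a(y)=f_\xi(\cdot,y)$, and let $\Pi$ be the orthogonal projection onto $V$. Testing with $y-z_f$ shows that

$$(3.1)\qquad y\in V,\quad a(y)\in e+M\quad\Longrightarrow\quad\|y-z_f\|_2\le K\|e\|_2 .$$

In particular $\|z_f\|_2\le C$. The map $\xi\mapsto\xi-K^{-1}f_\xi(x,\xi)$ has Lipschitz constant at most $1-K^{-2}$. Hence the iteration

$$(3.2)\qquad z_0=0,\qquad z_{n+1}=\Pi\big(z_n-K^{-1}a(z_n)\big)$$

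gives the upper bound in Theorem 2.4.

PROOF OF PROPOSITION 2.3. The $L^2$ and $L^\infty$ norms are equivalent on $M$. Since $a(z_f)\in M$, we get $\|z_f\|_\infty\le C$. The errors $e_n=z_n-z_f$ of (3.2) satisfy

$$\|e_{n+1}\|_\infty\le(1-K^{-2})\|e_n\|_\infty+C\|e_n\|_2,$$

so $\|e_n\|_\infty\to0$ uniformly on $\mathcal F(K)$.

A Newton step finds $z_{n+1}\in V$ with $a(z_n)+f_{\xi\xi}(\cdot,z_n)(z_{n+1}-z_n)\in M$. For this step $f_{\xi\xi}(\cdot,z_n)e_{n+1}=r+w$, where $w\in M$ and $|r|\le K|e_n|^2$. Testing with $e_{n+1}$ gives $\|e_{n+1}\|_2\le K\|r\|_2$. Therefore $\|w\|_\infty\le C\|r\|_\infty$, and $\|e_{n+1}\|_\infty\le C\|e_n\|_\infty^2$. It suffices to change from (3.2) to Newton's method after a fixed number of steps. ∎

PROOF OF THE UPPER BOUND IN THEOREM 2.5. Probe at $l$ constant fields which form an $h$-net of the ball $|\xi|\le K$, with $h\le Cl^{-1/N}$. Using only the results, choose $\tilde f\in\mathcal F(K)$ with the same Hessians as $f$ at these fields. Then $r=f_\xi-\tilde f_\xi$ has Lipschitz constant at most $2Kh$ on the ball.

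Let $\bar\xi$ be the point of the ball nearest to $\xi$. Starting from $y_0=0$, define $y_{i+1}\in V$ by

$$\tilde f_\xi(\cdot,y_{i+1})+r(\cdot,\bar y_i)\in M .$$

Each step costs one probe, and $z_f$ is a fixed point. As in (3.1), $\|y_{i+1}-z_f\|_2\le2K^2h\|y_i-z_f\|_2$. After $2l$ probes the error is thus at most $C(Cl^{-1/N})^l$. Run this procedure for $l=1,2,4,\dots$, and always output the last completed result. ∎

## 4. Realization of plane maps by integrands.

We assume (R) through §7. After a translation and a dilation, $\Omega$ contains the ball $|x|\le2$. Put

$$r_j=4^{-j},\qquad B_j=\{|x|<r_j\},\qquad R_j=\{r_j/3\le|x|\le r_j/2\}\qquad(j\ge0).$$

Unless stated otherwise, constants now depend only on $D,\Omega,s$. By the *solution for $g$* we mean $z_f$ with $f=\frac12|\xi|^2+g$. The support of an integrand is understood in the variable $x$.

Define the polynomials

$$p=\det(A^TA),\qquad Q=A\,\mathrm{adj}(A^TA)\,A^T .$$

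Both are homogeneous of degree $m'=2mN_0$, and $\pi(\nu)=Q(\nu)/p(\nu)$ is the orthogonal projection onto the range of $A(\nu)$. We have $QA=pA$ and $A^TQ=pA^T$. Since $A(\partial)^T$ annihilates $M$,

$$(4.1)\qquad y\in V,\quad y+h\in M\quad\Longrightarrow\quad p(\partial)y=-Q(\partial)h .$$

Call $y$ *free* on an open set if $p(\partial)y=0$ there. Constants are free, and the solution for $g$ is free off the support of $g$. The operator $p(\partial)$ is elliptic, so a field which is free in $|x|<r$ is smooth there and satisfies

$$(4.2)\qquad \sup_{|x|\le3r/4}\big(|y|+r|\nabla y|\big)\le Cr^{-d/2}\|y\|_{L^2(|x|<r)} .$$

The analogous estimate holds on compact subsets of an annulus.

Let $\Pi_0$ be the Fourier multiplier on $R^d$ with symbol $\pi$. It is an orthogonal projection which commutes with translations and dilations, and $p(\partial)\Pi_0=Q(\partial)$. By the Calderón–Zygmund theorem [17], it is bounded on $L^q$ for $1<q<\infty$ and is of weak type $(1,1)$.

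LEMMA 4.1. *There are a smooth function $b$ supported in $R_0$ and a smooth symmetric matrix field $S$ supported in $|x|\le\frac12$ with the following properties.*

(i) *With $b_j(x)=b(x/r_j)$ and $S_j(x)=S(x/r_j)$, we have $S_j\ell\in V$ and $S_j\ell-b_j\ell\in M$ for all $\ell\in R^N$.*

(ii) *$S$ equals a constant matrix $H$ for $|x|\le\frac13$. There are vectors $\ell_1,\ell_2$ with $\ell_i\cdot H\ell_i=0$ and $\ell_1\cdot H\ell_2=1$.*

PROOF. Choose $\nu,\nu'$ with $H=\pi(\nu)-\pi(\nu')\ne0$. Let $\psi$ be smooth, supported in $|x|\le\frac12$, and equal to

$$\frac1{m'!}\left(\frac{(\nu\cdot x)^{m'}}{p(\nu)}-\frac{(\nu'\cdot x)^{m'}}{p(\nu')}\right)$$

for $|x|\le\frac13$. Put $b=p(\partial)\psi$ and $S=Q(\partial)\psi$. On the inner ball $b=0$ and $S=H$. The form of $Q$ shows that $S_j\ell\in DC_c^\infty$, and $A^T(Q-pI)=0$ gives the rest of (i).

The matrix $H$ is symmetric and nonzero, and has trace zero. It therefore has orthogonal eigenvectors $e_\pm$ with $e_\pm\cdot He_\pm=\pm1$. Take $\ell_{1,2}=(e_+\pm e_-)/\sqrt2$. ∎

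For $\xi\in R^N$ and $t\in R^2$ put

$$L\xi=(\ell_1\cdot\xi,\ \ell_2\cdot\xi),\qquad \ell(t)=t_2\ell_1+t_1\ell_2,\qquad \iota t=H\ell(t).$$

Then $L\iota t=t$. The next lemma constructs a cell which turns any constant field $\xi$ outside $R_j$ into the constant field $\xi+\varphi(\ell\cdot\xi)H\ell$ inside.

LEMMA 4.2. *Let $\ell\in\{\ell_1,\ell_2,\ell_1+\ell_2\}$. Let $\varphi\in C^\infty(R)$ satisfy $\varphi(0)=0$ and $|\varphi^{(i)}|\le\epsilon$ for $1\le i\le s-1$, with $\epsilon$ sufficiently small. There is a smooth $C\epsilon$-small $g$, supported in $R_j$, such that for every $\xi\in R^N$ the field $v=\varphi(\ell\cdot\xi)S_j\ell$ satisfies*

$$v+g_\xi(\cdot,\xi+v)\in M .$$

*Moreover $|g_\xi|+r_j|\nabla_xg_\xi|\le C\sup|\varphi|$.*

PROOF. Put $\sigma(x)=\ell\cdot S_j(x)\ell$. The map $a\mapsto a+\sigma(x)\varphi(a)$ has derivative in $[\frac12,\frac32]$. Its inverse $a(x,\tau)$ is smooth and vanishes at $\tau=0$. The $\tau$-derivatives of the inverse of orders $1,\dots,s-1$ are bounded, and $|\nabla_xa|\le2|\nabla\sigma|\sup|\varphi|$. Hence

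$$g(x,\xi)=-b_j(x)\int_0^{\ell\cdot\xi}\varphi(a(x,\tau))\,d\tau$$

obeys the stated bounds. Since $a(x,\ell\cdot(\xi+v(x)))=\ell\cdot\xi$, we have $g_\xi(\cdot,\xi+v)=-\varphi(\ell\cdot\xi)b_j\ell$. Now apply Lemma 4.1(i). ∎

A *basic map* is the time-one map of a plane system

$$(\dot\alpha,\dot\beta)=\varphi(t_2\alpha+t_1\beta)\,t,\qquad t\in\{(0,1),(1,0),(1,1)\},$$

where $\varphi$ is smooth, $\varphi(0)=0$, and $\varphi$ is either linear or compactly supported. In the second case we call the map *bounded*.

The first two values of $t$ give the shears $(\alpha,\beta+\varphi(\alpha))$ and $(\alpha+\varphi(\beta),\beta)$. The linear shears generate $SL_2(R)$, and the third value of $t$ gives linear maps of any positive determinant. So every linear map of positive determinant is a finite composition of basic maps. Cutting off each $\varphi$ far away, we can represent it on any given bounded set by bounded basic maps.

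PROPOSITION 4.3. *Let $\Psi$ be a composition of $T$ basic maps from a fixed finite list. Let $\theta$ be a sufficiently small negative power of $2$, let $i\ge0$, and put*

$$\Phi(P)=\theta\Psi(P/\theta),\qquad J=T\theta^{1-s}.$$

*There is a smooth $C\theta$-small $G$, supported in $R_i\cup\dots\cup R_{i+J-1}$, with the following property. For each $\xi\in R^N$ there is $v^\xi\in V$, supported in $B_i$, such that*

$$(4.3)\qquad v^\xi+G_\xi(\cdot,\xi+v^\xi)\in M,\qquad v^\xi=\iota\big(\Phi(L\xi)-L\xi\big)\ \text{ for }|x|\le\tfrac43r_{i+J}.$$

*If the basic maps are bounded, then*

$$(4.4)\qquad |G_\xi|+r_j|\nabla_xG_\xi|\le C\theta\quad\text{on each }R_j .$$

*If in addition $L\xi/\theta$ and its successive images under the $T$ factors have norm at most $C'$, then $|v^\xi|\le C(1+C')\theta$. The constants depend on the list but not on $T$.*

PROOF. Along one of the above systems the quantity $a=t_2\alpha+t_1\beta$ obeys $\dot a=2t_1t_2\varphi(a)$. So for $\tau\le1$ the time-$\tau$ map adds to $(\alpha,\beta)$ a vector $\varphi_\tau(a)t$. Here $\varphi_\tau(0)=0$, the derivatives of $\varphi_\tau$ of orders $1,\dots,s-1$ are $O(\tau)$, and $\sup|\varphi_\tau|\le\tau\sup|\varphi|$.

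Divide each factor of $\Psi$ into steps of length $\tau=\theta^{s-1}$. The rescaled function $\theta\varphi_\tau(\cdot/\theta)$ satisfies the hypothesis of Lemma 4.2 with $\epsilon=C\theta$. Assign the $J$ steps, in order, to the rings $R_i,\dots,R_{i+J-1}$. Let $\varphi_j$ and $\ell^{(j)}=\ell(t)$ be the rescaled function and the vector assigned to $R_j$, and let $G$ be the sum of the corresponding cells. Set

$$\xi_i=\xi,\qquad v_j=\varphi_j(\ell^{(j)}\cdot\xi_j)S_j\ell^{(j)},\qquad \xi_{j+1}=\xi_j+v_j(0),\qquad v^\xi=\sum_jv_j .$$

For $r_j/8<|x|\le r_j/2$ the earlier terms of the sum are constant and the later ones vanish. Thus $\xi+v^\xi=\xi_j+v_j$ there. Also $\xi_j-\xi=\iota(L\xi_j-L\xi)$, and $L\xi_j$ follows the rescaled steps. Summing the conclusions of Lemma 4.2 gives (4.3), and (4.4) is the last assertion of that lemma. The bound on $v^\xi$ follows because $L\xi_j$ moves by at most $C\theta$ during one bounded factor. ∎

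We call $G$ a *chain* of length $J$ for $\Phi$.

## 5. Steering the solution.

The chains will be fixed in advance. Between them we insert small bumps which must avoid everything the method has seen. For this purpose $b_j$ has to be restricted to an arbitrary large subset of its ring.

LEMMA 5.1. *Let $0<\eta<\frac12$, and let $F\subset R_j$ be measurable with $|R_j\setminus F|\le\eta|R_j|$. There is a function $\tilde b$, vanishing off $F$, such that*

$$(5.1)\qquad |\tilde b|\le\sup|b|,\qquad\|\tilde b-b_j\|_2\le C\eta^{1/2}r_j^{d/2},\qquad\|\Pi_0(\tilde b\ell_i)\|_\infty\le C/\eta\quad(i=1,2).$$

*If almost every point of $F$ is an interior point, then $\tilde b$ may be taken smooth.*

PROOF. We follow the duality argument of [5]. By scaling let $j=0$. Put $\mathcal T\mu=(\Pi_0(\mu b\ell_1),\Pi_0(\mu b\ell_2))$ and

$$\mathcal K=\Big\{\mu:\ 0\le\mu\le1_F,\ \int\mu\ge|F|-\eta|R_0|\Big\}.$$

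The set $\mathcal{TK}$ is convex and weakly compact in $L^2$. Suppose it misses the closed convex set $\{w\in L^2:\|w\|_\infty\le C_1\}$. By separation there is $y\in L^2$ with

$$\int\mu\,\mathcal T^*y>C_1\|y\|_1\qquad\text{for all }\mu\in\mathcal K .$$

In particular $0<\|y\|_1<\infty$, and we normalize $\|y\|_1=1$. By the weak type estimate, $|\mathcal T^*y|\le C/\eta$ off a set of measure at most $\eta|R_0|$. The indicator of the remaining part of $F$ belongs to $\mathcal K$, whence $C_1<C|R_0|/\eta$. So for $C_1=C|R_0|/\eta$ there is $\mu\in\mathcal K$ with $\|\mathcal T\mu\|_\infty\le C_1$. Take $\tilde b=\mu b$.

For the last assertion, first replace $F$ by a compact subset of its interior, losing measure at most $\eta|R_0|$. Then mollify $\mu b$ at a sufficiently small scale. Mollification commutes with $\Pi_0$. ∎

Now let $\rho_1\ge\rho_2\ge\dots>0$ be given, together with plane maps $\Phi_n$ which have $\frac12$-small chains of lengths $J_n\ge1$. Put

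$$(5.2)\qquad \kappa_n=\rho_n^s,\qquad j_1=0,\qquad i_n=j_n+dJ_n+\lceil\log_4(1/\kappa_{n+1})\rceil,\qquad j_{n+1}=i_n+J_n .$$

We always take $\rho_1<1$. As (R) forces $d\ge2$, we have $i_n\ge j_n+3$. Abbreviate

$$B^n=B_{j_n},\qquad R^n=R_{j_n},\qquad\omega_n=r_{j_n}^{d/2}.$$

Let $G_n$ be the chain for $\Phi_n$ which begins at $R_{i_n}$.

Fix a smooth $\chi$, supported in the open unit disc of $R^2$, with $\chi(P)=1$ for $|P|\le\frac12$. Let $P_n\in R^2$, let $t_n$ lie in the closed unit disc, and let $\tilde b_n$ vanish off $R^n$ and satisfy (5.1) with $j=j_n$. The corresponding *bump* is

$$k_n(x,\xi)=-\kappa_n\tilde b_n(x)\,\chi\Big(\frac{L\xi-P_n}{\rho_n}\Big)\,\ell(t_n)\cdot(\xi-\iota P_n).$$

The last factor is a linear function of $L\xi-P_n$. Hence $|\partial_\xi^ik_n|\le C\kappa_n\rho_n^{1-i}$ for $0\le i\le s$, and $k_n$ is $C\rho_n$-small. Furthermore

$$(5.3)\qquad \partial_\xi k_n=-\kappa_n\tilde b_n\ell(t_n)\qquad\text{when }|L\xi-P_n|\le\rho_n/2 .$$

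Let $y_n$ be the solution for $g_n=\sum_{l\le n}(k_l+G_l)$. The summands have disjoint supports, and $g_n$ vanishes for $|x|<\frac43r_{j_{n+1}}$. We shall maintain the following condition for some constant vector $\zeta_n$:

$$(\mathrm H_n)\qquad L\zeta_n=P_n,\qquad |y_{n-1}-\zeta_n|\le\frac{\kappa_n}{4|L|}\ \text{ on }B^n .$$

It holds for $n=1$ with $y_0=0$, $P_1=0$ and $\zeta_1=0$.

PROPOSITION 5.2. *Let $\eta$ and $\rho_1$ be sufficiently small. Suppose that $(\mathrm H_n)$ holds, that $\tilde b_n$ is given, and that $|P_n'-P_n|\le\kappa_n/2$. Then $t_n$ can be chosen so that $(\mathrm H_{n+1})$ holds with $P_{n+1}=\Phi_n(P_n')$.*

*More precisely, let $y_n^*$ be the solution for $g_{n-1}+k_n$, let $\xi_n=y_n^*(0)$, and let $v_n=v^{\xi_n}$ be the field (4.3) for $G_n$. Then $L\xi_n=P_n'$ and $\zeta_{n+1}=\xi_n+\iota(P_{n+1}-P_n')$, and*

$$(5.4)\qquad\|y_n^*-y_{n-1}\|_2\le C\kappa_n\omega_n,\qquad |y_n^*-\zeta_n|\le C\kappa_n\ \text{ on }B_{j_n+1},$$

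$$(5.5)\qquad\|y_n-y_n^*-v_n\|_2\le C\kappa_n\kappa_{n+1}\omega_{n+1}.$$

PROOF. Write $j=j_n$, $i=i_n$ and $\kappa=\kappa_n$. For $|t|\le1$ let $y^t$ be the solution for $g_{n-1}+k_n$ with $t_n=t$. Compare it with

$$\tilde y=y_{n-1}+\kappa S_j\ell(t)\in V .$$

On the support of $g_{n-1}$ we have $\tilde y=y_{n-1}$. On $R^n$ we have $|L\tilde y-P_n|\le C\kappa\le\rho_n/2$. By (5.3) and Lemma 4.1(i), the residual of $\tilde y$ modulo $M$ is $\kappa(b_j-\tilde b_n)\ell(t)$. So (3.1) and (5.1) give

$$\|y^t-\tilde y\|_2\le C\eta^{1/2}\kappa\,\omega_n .$$

Both fields are free for $|x|<r_j/3$. By (4.2),

$$|y^t-y_{n-1}-\kappa\,\iota t|\le C\eta^{1/2}\kappa\qquad\text{on }B_{j+1}.$$

This proves (5.4) for every $t$.

Fix $\eta$ so small that $|L(y^t-y_{n-1})(0)-\kappa t|\le\kappa/4$. The map

$$t\mapsto t+\kappa^{-1}\big(P_n'-Ly^t(0)\big)$$

is continuous, by (3.1) and (4.2). Its values have norm at most $\frac12+\frac14+\frac14$. Brouwer's theorem provides a fixed point $t_n$, and for it $L\xi_n=P_n'$.

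By (5.4) and (4.2), $|y_n^*-\xi_n|\le C\kappa r_i/r_j$ on $B_i$. The field $v_n$ vanishes on the support of $g_{n-1}+k_n$. By (4.3), the residual of $y_n^*+v_n$ for $g_n$ is therefore

$$\partial_\xi G_n(\cdot,y_n^*+v_n)-\partial_\xi G_n(\cdot,\xi_n+v_n)$$

modulo $M$. By (5.2) its norm is at most

$$C\kappa\,4^{j-i}r_i^{d/2}=C\kappa\,4^{j-i+dJ_n/2}\omega_{n+1}\le C\kappa\kappa_{n+1}\omega_{n+1}.$$

Now (3.1) gives (5.5).

For $|x|<\frac43r_{j_{n+1}}$ the field $y_n-y_n^*-v_n$ is free, and $\xi_n+v_n=\zeta_{n+1}$. Thus (4.2) and the bound on $y_n^*-\xi_n$ give $|y_n-\zeta_{n+1}|\le C\kappa\kappa_{n+1}$ on $B^{n+1}$. For small $\rho_1$ this implies $(\mathrm H_{n+1})$. ∎

The number $\eta$ is now fixed and is absorbed into the constants. Suppose Proposition 5.2 has been applied for every $n$, and let $z$ be the solution for $g=\sum_n(k_n+G_n)$. By (3.1),

$$\|z-y_n\|_2\le C\,\|1+|z|\|_{L^2(B^{n+1})}\to0 .$$

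The fields $v_l$ with $l\ge n$ vanish off $B_{i_n}$, and $\kappa_l\omega_l$ decreases at least geometrically. Summing (5.4) and (5.5), and then using $(\mathrm H_n)$, we obtain

$$(5.6)\qquad\|z-y_{n-1}\|_{L^2(\Omega\setminus B_{i_n})}\le C\kappa_n\omega_n,\qquad\|Lz-P_n\|_{L^2(R^n)}\le C\kappa_n\omega_n .$$

## 6. Construction of the resisting integrand.

Let a method be given, and put

$$f_n=\tfrac12|\xi|^2+\sum_{l\ge1}G_l+k_1+\dots+k_n .$$

Start with $P_1=0$ and $\tilde b_1=b$, which satisfies (5.1) because $\Pi_0(b\ell)=S\ell$.

At the beginning of stage $n$ we know $P_n$, $\tilde b_n$ and $f_{n-1}$. Run the method on $f_{n-1}$ until it has produced $z_0,\dots,z_{n-1}$ and $\lambda_1,\dots,\lambda_n$. For $i\le n$ and $x\in\Omega$ define the plane sets

$$X_i(x)=L\lambda_i(x,\tfrac12|\cdot|^2),\qquad Z_i(x)=X_i(x)\cup\{Lz_{i-1}(x)\}.$$

We shall show below how to choose $P_n'$, with $|P_n'-P_n|\le\kappa_n/2$, so that $P_{n+1}=\Phi_n(P_n')$ satisfies

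$$(6.1)\qquad\big|\{x\in R^{n+1}:\ \operatorname{dist}(P_{n+1},Z_i(x))\le\rho_{n+1}\text{ for some }i\le n\}\big|\le\eta|R^{n+1}| .$$

Proposition 5.2 then determines $k_n$. We end the stage by taking $\tilde b_{n+1}$ from Lemma 5.1, applied to

$$F_{n+1}=\{x\in R^{n+1}:\ \operatorname{dist}(P_{n+1},X_i(x))>\rho_{n+1}\text{ for all }i\le n\}.$$

PROPOSITION 6.1. *The probes and outputs found at one stage are unchanged at later stages. If (6.1) holds at every stage, they are also those of the method on $f=\frac12|\xi|^2+g$, and for small $\rho_1$*

$$(6.2)\qquad\|z_n-z_f\|_2\ge c\,\rho_{n+2}\,2^{-dj_{n+2}}\qquad(n\ge0).$$

PROOF. We claim that the first $n$ results are the same for $f_n$ and $f_{n+1}$. This is vacuous for $n=0$. If it holds for $n-1$, the method applies to $f_n$ the probes $\lambda_1,\dots,\lambda_n$ found at stage $n$.

The integrands $f_n$ and $f_{n+1}$ differ only at points $x\in F_{n+1}$. At such a point $f_n(x,\cdot)=\frac12|\cdot|^2$, and $k_{n+1}(x,\cdot)$ vanishes near each segment $\lambda_i(x,\frac12|\cdot|^2)$, $i\le n$. Definition 2.1(i) proves the claim. For each $x$ we have $f(x,\cdot)=f_l(x,\cdot)$ when $l$ is large, so the same results are obtained for $f$.

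By (6.1), $|Lz_n-P_{n+2}|>\rho_{n+2}$ on at least half of $R^{n+2}$. Together with (5.6) this gives

$$\|L(z_n-z_f)\|_2\ge(c\rho_{n+2}-C\kappa_{n+2})\,\omega_{n+2},$$

and (6.2) follows. ∎

To achieve (6.1) we use the following count. Let $\Gamma=\Gamma_1\times\Gamma_2\subset R^2$, where each $\Gamma_i$ consists of $q$ points at mutual distances greater than $3\rho$. Then

$$(6.3)\qquad\text{at most }2q\text{ points of }\Gamma\text{ are within }\rho\text{ of }Z_i(x).$$

Indeed, after exchanging coordinates if necessary, $X_i(x)$ lies on a line whose slope has modulus at most one. The $\rho$-neighborhood of this line meets each vertical line in an interval of length at most $2\sqrt2\rho$. It therefore contains at most $q$ points of $\Gamma$. The point $Lz_{i-1}(x)$ accounts for at most one more.

PROOF OF THE LOWER BOUND IN THEOREM 2.4. Take $\rho_n=\rho$, $\kappa=\rho^s$ and $\theta$ independent of $n$. Choose an integer $q\ge8/\eta$ and a power of two $\Lambda>12q\rho/\kappa$, and put $\Phi_n(P)=\Lambda P$. This map is obtained by repeating one fixed factorization of $2I$ into basic maps. So the constants in Proposition 4.3 do not depend on $\Lambda$, and we may fix $\theta$ and $\rho$ so small that $g$ is $\delta$-small and the preceding propositions apply.

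The $q^2$ candidates for $P_n'$ are

$$P_n+\frac{\kappa}{4q}(a,a'),\qquad a,a'\in\{0,\dots,q-1\}.$$

Let $\Delta_n$ be the closed disc with center $\Lambda^{-n}P_n$ and radius $\Lambda^{-n}\rho$. Every candidate for $\Delta_{n+1}$ lies in $\Delta_n$. The centers of the candidates form a grid whose spacing exceeds three times their radius.

Let $\mu_{il}(\Delta)$ be the proportion of points $x\in R^l$ for which $\Lambda^{-l}Z_i(x)$ meets $\Delta$. In the manner of [7], put

$$W_n=\sum_{1\le i<n}\ \sum_{l\ge n}2^{n-l}\mu_{il}(\Delta_n),$$

so that $W_1=0$. A set $\Lambda^{-l}Z_i(x)$ which misses $\Delta_n$ misses every candidate. By (6.3), one which meets $\Delta_n$ meets at most $2q$ candidates. Hence the average of $\mu_{il}(\Delta_{n+1})$ over the candidates is at most $(2/q)\mu_{il}(\Delta_n)$, and the average of $W_{n+1}$ is at most $(2/q)(2W_n+2)$.

If $W_n\le\eta$, some candidate therefore has $W_{n+1}\le8/q\le\eta$, and we choose it. The terms with $l=n+1$ give (6.1).

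By (5.2), $j_{n+1}-j_n$ is a constant depending on $\delta$. Now (6.2) proves the theorem. ∎

In this construction the solution may be unbounded. To keep it bounded we replace the dilation by a horseshoe.

PROOF OF THE LOWER BOUNDS IN THEOREMS 2.5 AND 2.6. Let $\mathcal C\subset[0,\frac43]$ be the set of numbers

$$[\sigma_0\sigma_1\dots]=\sum_{i\ge0}\sigma_i4^{-i},\qquad\sigma_i\in\{0,1\}.$$

Let $\vartheta\in C_c^\infty(R)$ equal $0$ on $[0,\frac13]$ and $1$ on $[1,\frac43]$. The successive substitutions

$$\beta\leftarrow\beta/4,\qquad\beta\leftarrow\beta+\vartheta(\alpha),\qquad\alpha\leftarrow\alpha-\vartheta(\beta),\qquad\alpha\leftarrow4\alpha$$

act on $\mathcal C^2$ as the shift

$$\big([\sigma_0\sigma_1\dots],[\tau_0\tau_1\dots]\big)\mapsto\big([\sigma_1\sigma_2\dots],[\sigma_0\tau_0\tau_1\dots]\big).$$

Thus a fixed composition $\mathcal B$ of bounded basic maps agrees with the shift on $\mathcal C^2$. Another such composition agrees there with multiplication by $\frac12$.

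Let $\theta_n$ be negative powers of $2$, with $\theta_1$ small and $\theta_{n+1}/\theta_n\in\{1,\frac12\}$. Let $a_n$ be the least integer with $2^{a_n}\ge2n/\eta$, and put $\rho_n=\frac12\theta_n4^{-a_n}$. Let $\nu_n$ be the least integer with $4^{-\nu_n}\le\kappa_n/4$.

Apply Proposition 4.3 with $\theta=\theta_n$ and $\Psi=\mathcal B^{\nu_n+a_{n+1}}$, followed by the halving map when $\theta_{n+1}\ne\theta_n$. Then

$$\Phi_n(P)=\theta_{n+1}\mathcal B^{\nu_n+a_{n+1}}(P/\theta_n)\qquad\text{on }\theta_n\mathcal C^2 .$$

The integrand $k_n+G_n$ is $C\theta_n$-small, so $g$ is $\delta$-small if $\theta_1$ is small.

Suppose $P_n=\theta_n(\alpha,\beta)\in\theta_n\mathcal C^2$, as is true for $n=1$. Write $a=a_{n+1}$ and $q=2^a$. The candidates for $P_n'$ are the points $\theta_n(\alpha',\beta)$, where $\alpha'$ has the first $\nu_n$ digits of $\alpha$, then $2a$ arbitrary digits, and then zeros. They lie within $\frac43\,4^{-\nu_n}\le\kappa_n/2$ of $P_n$.

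After $\nu_n+a$ shifts, each coordinate begins with $a$ of the arbitrary digits, and its other digits are fixed. So the images of the candidates form a $q\times q$ product set in $\theta_{n+1}\mathcal C^2$. Its spacing is at least $\frac83\theta_{n+1}4^{-a}>3\rho_{n+1}$.

By (6.3), for each $x$ the proportion of these images within $\rho_{n+1}$ of some $Z_i(x)$, $i\le n$, is at most $2n/q\le\eta$. Averaging over $x\in R^{n+1}$ yields a candidate which satisfies (6.1).

Each of $\nu_n$, $a_{n+1}$ and $\log(1/\kappa_{n+1})$ is at most $C\log((n+1)/\theta_n)$. Therefore

$$j_{n+1}-j_n\le C\theta_n^{1-s}\log\big((n+1)/\theta_n\big)\le C\theta_n^{-s}\log(n+1),$$

and (6.2) gives

$$(6.4)\qquad\|z_n-z_f\|_2\ge\exp\big(-C\theta_n^{-s}\,n\log n\big)\qquad(n\ge2).$$

For Theorem 2.5 take $\theta_n=\theta_1$.

For Theorem 2.6 let $\theta_n\to0$ so slowly that $C\theta_n^{-s}\le\gamma_n$ for large $n$. We may then take every $\tilde b_n$ smooth. Indeed, by induction $f_{n-1}$ is smooth for $x\ne0$, and it equals $\frac12|\xi|^2$ near $R^{n+1}$. Since the method is a.e. continuous, $X_1,\dots,X_n$ are continuous almost everywhere on that ring. Hence almost every point of $F_{n+1}$ is interior, and the last part of Lemma 5.1 applies. Thus $f$ is smooth for $x\neq0$. As $g$ is $C\theta_n$-small on $B^n$, assertion (i) of the theorem follows.

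The remaining assertions of both theorems concern the boundedness and continuity of $z_f$. They follow, for small $\theta_1$, from Proposition 7.1 below. ∎

## 7. Boundedness and continuity of the solution.

PROPOSITION 7.1. *In the horseshoe construction the solution $z=z_f$ satisfies $\|z\|_\infty\le C\theta_1$, provided $\theta_1$ is small. If $\theta_n\to0$ and all $\tilde b_n$ are smooth, then $z$ is continuous on $\overline\Omega$.*

PROOF. By Proposition 5.2,

$$(I-\iota L)(\zeta_{n+1}-\zeta_n)=(I-\iota L)(\xi_n-\zeta_n)=O(\kappa_n).$$

Since $\kappa_n\le\theta_nn^{-2}$, the vectors $(I-\iota L)\zeta_n$ converge to a limit $\zeta$, with error $O(\theta_n)$. Also $|P_n|\le C\theta_n$. Hence

$$|\zeta_n-\zeta|\le C\theta_n,\qquad|\zeta|\le C\theta_1 .$$

The orbit of $P_n'/\theta_n$ under $\mathcal B$ stays in $\mathcal C^2$, so Proposition 4.3 gives $|v_n|\le C\theta_n$. We shall prove that

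$$(7.1)\qquad|z-\zeta|\le C\theta_n\qquad\text{a.e. on }B^n\setminus B^{n+1}.$$

*The neighborhood of a bump.* Let $r=r_{j_n}$ and $U=\{r/32<|x|<4r/3\}$. This annulus is disjoint from $B_{i_n}$, and on it $g=k_n$. Put $h=\partial_\xi k_n(\cdot,z)$, so that $|h|\le C\kappa_n$. By (4.1), $w=z+\Pi_0h$ is free in $U$, as is $y_{n-1}$. By (5.6), $\|w-y_{n-1}\|_{L^2(U)}\le C\kappa_n\omega_n$. The interior estimate and $(\mathrm H_n)$ give

$$|w-\zeta_n|\le C\kappa_n\qquad\text{for }r/16\le|x|<r .$$

Now $h$ is a fixed point of the contraction

$$h'\mapsto\partial_\xi k_n(\cdot,\,w-\Pi_0h')$$

of $L^2(R^n;R^N)$. Put $h_0=-\kappa_n\tilde b_n\ell(t_n)$. By (5.1), $|\Pi_0h_0|\le C\kappa_n$. So (5.3) shows that $h_0$ is also a fixed point, and $h=h_0$. Thus $z=w-\Pi_0h_0$ in $U$. This proves (7.1) for $r/16\le|x|<r$. It also shows that $z$ is smooth in $U$ if $\tilde b_n$ is smooth.

*The other rings.* Let $j_n+2\le j<j_{n+1}$ and $U=\{r_j/8<|x|<4r_j/3\}$. This annulus meets no ring except $R_j$, and it lies in $B_{j_n+1}\setminus B_{i_{n+1}}$. Write

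$$z-\zeta=(z-y_n)+(y_n-y_n^*-v_n)+(y_n^*-\zeta)+v_n .$$

From (5.4)–(5.6) we obtain $\|z-\zeta\|_{L^2(U)}\le C\theta_nr_j^{d/2}$.

Rescale so that $r_j=1$. Let $h$ equal $g_\xi(\cdot,z)$ on the ring and zero elsewhere. By (4.4), $|h|\le C\theta_n$. Again $w=z+\Pi_0h$ is free in $U$, so

$$|w-\zeta|+|\nabla w|\le C\theta_n\qquad\text{for }\tfrac15\le|x|\le\tfrac65 .$$

In $U$ we have $h=g_\xi(\cdot,w-\Pi_0h)$, and there $g_\xi$ has Lipschitz constant at most $C\theta_n$ in both variables. Let $\delta_\tau h=h(\cdot+\tau)-h$, with $|\tau|\le\frac1{20}$. This difference vanishes unless $x$ or $x+\tau$ lies in the ring. Consequently

$$\|\delta_\tau h\|_{2d}\le C\theta_n\big(|\tau|+\|\Pi_0\delta_\tau h\|_{2d}\big)\le C\theta_n|\tau|+C\theta_n\|\delta_\tau h\|_{2d}.$$

The norms are finite because $h$ is bounded and has compact support. For small $\theta_1$ the last term can be absorbed. So $h$, and with it $\Pi_0h$, has norm at most $C\theta_n$ in $W^{1,2d}(R^d)$. By Morrey's inequality, $\Pi_0h$ is continuous and bounded by $C\theta_n$. Thus $z$ is continuous in $U$, and (7.1) holds for $r_j/4\le|x|\le r_j$. This completes the proof of (7.1).

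*The exterior.* By (3.1), $\|z\|_2\le C\theta_1$. Write $z=Du$ with $\|u\|_{H^m}\le C\theta_1$. Off the ball $|x|\le\frac12$, $u$ solves the strongly elliptic system $D^*Du=0$, with zero Dirichlet data if $\Omega$ has a boundary. Such a solution is smooth up to a smooth boundary. On a compact subset of $\overline\Omega$ disjoint from that ball, each of its derivatives is bounded by a multiple of $\|u\|_{H^m}$ [15]. Hence $|z|\le C\theta_1$ off $B^1$.

These three cases prove the bound. Under the additional hypotheses they also give continuity for $x\ne0$, and (7.1) gives continuity at $0$ with $z(0)=\zeta$. ∎

## 8. Applications to the Euler–Poisson equation.

Recall that errors $\varepsilon_n$ converge *R-superlinearly* if $\varepsilon_n^{1/n}\to0$. We say that they have *R-order at least* $\sigma>1$ if $\varepsilon_n\le C\exp(-c\sigma^n)$ for some $C,c>0$. Below, errors are measured in $L^2$, and the constants and the order may depend on $f$. The following is a converse to Tapia's theorem.

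THEOREM 8.1. *Suppose that either*

(i) *$\Omega$ is a bounded smooth domain and $D=\nabla^m$, with $R^N$ the space of symmetric $m$-linear maps from $R^d$ to $R^{N_0}$; or*

(ii) *$\Omega$ is a torus and the ranges of the matrices $A(\nu)$ span $R^N$.*

*Then the following statements are equivalent for each $K\ge2$.*

(a) *$M$ is finite-dimensional.*

(b) *Some method has R-order at least two for every $f\in\mathcal F(K)$.*

(c) *Some method converges R-superlinearly for every $f\in\mathcal F(K)$.*

(d) *Some method has R-order greater than one for every $f\in\mathcal F_b(K)$.*

*In case* (i) *they hold if and only if $d=1$.*

PROOF. In case (i) the range of $A(\nu)$ is $\{a\otimes\nu^{\otimes m}:a\in R^{N_0}\}$, so (R) fails exactly when $d=1$. Then $M$ consists of the polynomials of degree less than $m$. In case (ii), if (R) fails, then $A(\nu)$ is onto for all $\nu\neq0$, and $M$ consists of the constants. In either case (a) holds, and Proposition 2.3 gives (b), (c) and (d).

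Suppose that (R) holds. Theorems 2.4 and 2.5 exclude (b), (c) and (d). By Lemma 4.1, $M$ contains the nonzero fields $S_j\ell_1-b_j\ell_1$, whose supports shrink to a point. So (a) fails as well. ∎

For $d=1$, case (i) is the Euler–Poisson problem of [18, §6], with equal orders and an integrand depending only on $x$ and the highest derivatives. For $d\ge2$, Theorem 2.6 shows that no a.e. continuous method has quadratic convergence for all continuous integrands with $C^m$ extremals. This remains so for integrands arbitrarily close to $\frac12|\nabla^mu|^2$ and starting points arbitrarily close to the extremal in $C^m$.
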